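# Sharp lower bounds for the (β, γ)-divergences on the Gaussian distributions in terms of the Kullback-Leibler information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshizawa and Tanabe deformed the Kullback-Leibler information $KL$ on the $n$-variate Gaussian distributions into a class of nonnegative divergences $D_{\beta,\gamma}$, where $\gamma>0$ and $0\le\beta\le\gamma$. We study the least constant $\kappa_n$ for which $KL\le\kappa_nD_{\beta,\gamma}$. If $\gamma>1$ and $0<\beta<\gamma$, then $\kappa_n$ is bounded in $n$, and we find its limit and the exact order of convergence. If $\gamma=1$ and $0<\beta<1$, then $\kappa_n=1+n/\beta$. For every other member except $KL$ itself, $\kappa_n$ is infinite, and for $n\ge2$ the divergence can tend to zero while the total variation distance tends to one. The proofs rest on an identity which expresses the part of $D_{\beta,\gamma}$ involving the means as a squared Hardy norm on a strip of width $\gamma$ with base point $\beta$. We also obtain a sharp remainder term for the operator concavity of fractional powers, and decide which members of the class dominate which.

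*Mathematics Subject Classification.* 62B10, 62B11, 15A45, 30H10, 41A20.

*Key words and phrases.* (β, γ)-divergence, Kullback-Leibler information, harmonic measure, exponential sums, rational approximation, operator concavity.

## §1. Introduction

Amari [1] attached a canonical divergence to every dually flat manifold. Ohara-Suda-Amari [12] studied this structure on the positive definite matrices, that is, on the Gaussian distributions with zero means. Yoshizawa-Tanabe [17] found that there is room for deformation once the means are allowed to vary. Using a theorem of Lieb [11], they showed that the cumulant function

$$\psi=\tfrac12\mu^T\Sigma^{-1}\mu+\tfrac12\log\det\Sigma+\tfrac n2\log(2\pi)\tag{1}$$

of $N(\mu,\Sigma)$ is convex in each of the charts

$$\tilde\Theta=\bigl(\Sigma^{-\frac{\beta+1}2}\mu,\ (2\Sigma)^{-\gamma}\bigr)\tag{2}$$

with $0<\beta<\gamma$. They also treated the boundary cases $(\beta,\gamma)=(1,1)$ and $(0,\frac12)$. We allow all $\gamma>0$ and $0\le\beta\le\gamma$. If $\Psi$ denotes $\psi$ written in the chart (2), the *$(\beta,\gamma)$-divergence* of $P_1=N(\mu_1,\Sigma_1)$ and $P_2=N(\mu_2,\Sigma_2)$ is the Bregman divergence

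$$D_{\beta,\gamma}(P_1,P_2)=\Psi(\tilde\Theta_2)-\Psi(\tilde\Theta_1)-d\Psi_{\tilde\Theta_1}(\tilde\Theta_2-\tilde\Theta_1).\tag{3}$$

This is $Div_{\beta,\gamma}(P_2,P_1)$ in the notation of [17]. The member $D_{1,1}$ is the Kullback-Leibler information $KL(P_1,P_2)=\int\log(dP_1/dP_2)\,dP_1$.

Proposition 3.8 of [17] states that $D_{\beta,\gamma}>0$ unless $P_1=P_2$. It leaves open whether two distributions with a small divergence are statistically close. We ask how far the proposition can be strengthened in this direction. Let $\kappa_n=\kappa_n(\beta,\gamma)$ be the least constant, possibly infinite, such that

$$KL(P_1,P_2)\le\kappa_n\,D_{\beta,\gamma}(P_1,P_2)\tag{4}$$

for all $n$-variate Gaussian distributions. Apart from the trivial point $(1,1)$, there are three regimes (Theorem 4.2).

If $\gamma>1$ and $0<\beta<\gamma$, then (4) holds in every dimension with the constant

$$\kappa_\infty=\frac{\sin^2\dfrac{\pi(\beta+1)}{2\gamma}}{\sin\dfrac{\pi\beta}\gamma\ \sin\dfrac\pi\gamma},\tag{5}$$

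and no smaller constant works in every dimension. Indeed $\kappa_n=\kappa_\infty=1$ for $\beta=1$, while for $\beta\ne1$

$$\kappa_\infty-\kappa_n\asymp\sqrt n\,\exp\Bigl(-\frac{2\pi}\gamma\sqrt{2(\gamma-1)n}\Bigr).\tag{6}$$

If $\gamma=1$ and $0<\beta<1$, then for every $n$

$$\kappa_n=1+\frac n\beta.\tag{7}$$

In all remaining cases $\kappa_n=\infty$.

The three regimes are explained by the entire function

$$F(w)=\Sigma_2^{-w/2}\,\Sigma_1^{(w-1)/2}\mu_1-\Sigma_2^{-1/2}\mu_2,\tag{8}$$

which does not depend on $\beta$ or $\gamma$. We show that the part of $2D_{\beta,\gamma}$ involving the means is the mean square of $F$ on the boundary of the strip $0<\operatorname{Re}w<\gamma$, taken with respect to the harmonic measure of the point $\beta$. For $KL$ this quantity is $|F(1)|^2$. So for $0<\beta<\gamma$ the answer depends on whether the point $1$ lies inside the strip, on its boundary, or outside it.

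We know of no earlier lower bound for these divergences with nonzero means beyond positivity. Power deformations on the cone of positive definite matrices have been studied by Cichocki-Cruces-Amari [7] and Thanwerdas-Pennec [15], among others. For zero means, however, our question reduces to a scalar inequality, and (5)–(7) come entirely from the interplay of $\mu$ and $\Sigma$.

Several of our tools have predecessors. The harmonic measure of a strip enters Hirschman's refinement of the three lines theorem [10], which Sutter-Berta-Tomamichel [14] applied to complex powers of matrices to prove trace inequalities. Carlen-Vershynina [5] obtained remainder terms in matrix inequalities from resolvent integrals. Pointwise bounds for exponential sums by their norms on a real interval are treated by Erdélyi [8]. The methods of Section 2 are classical in rational approximation; see Cheney-Goldstein [6], Ganelius [9], Andersson [2], Vyacheslavov [16] and Braess [4]. In particular, rates of the form (6) are familiar there. We prove the precise statements that we need.

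Section 2 treats an extremal problem for rational functions. Section 3 establishes the boundary integral formula and reduces the comparison of two divergences to an inequality for exponential sums. Section 4 contains the main theorems, together with their consequences for the total variation distance, the Fisher metric and operator concavity.

Our notation is as follows.

- $\mathfrak N_n$: the set of nondegenerate Gaussian distributions on $R^n$
- $\mathfrak S_n^+$: the cone of real positive definite matrices of order $n$
- $|v|$: the Euclidean norm of a real or complex vector
- $TV(P,Q)$: the total variation distance $\sup_A|P(A)-Q(A)|$
- $u_n\asymp v_n$: the ratio $u_n/v_n$ lies between two positive constants which may depend on the parameters but not on $n$

## §2. Mean Square Approximation of a Power Function by Rational Functions

Throughout this section we fix $0<s<1$ and $0<p\le1$, and put

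$$a=\frac{s-p}2,\qquad b=\frac{s+p}2,\qquad m(\lambda)=\lambda^{-b},\qquad d\nu=\frac{\sin\pi s}\pi\,\frac{\lambda^s\,d\lambda}{1+\lambda}\quad(\lambda>0).\tag{9}$$

Thus $|a|<\frac12$ and $0<b<1$. We write $\langle\,,\rangle_\nu$ and $\|\cdot\|_\nu$ for the inner product and the norm of $L^2(\nu)$. If $p<1$, then $\|m\|_\nu^2=\sin\pi s/\sin\pi p$. If $p=1$, then $m\notin L^2(\nu)$.

**Definition 2.1.** Let $\mathfrak R_n$ be the set of functions $r(\lambda)=\sum_{j=1}^nc_j/(\lambda+t_j)$ with $c_j\in R$ and $t_j>0$. We put

$$M_n=\sup_{0\ne r\in\mathfrak R_n}\frac{\langle r,m\rangle_\nu^2}{\|r\|_\nu^2}.\tag{10}$$

The integral $\langle r,m\rangle_\nu$ converges absolutely even when $p=1$, because $s-b=a$.

We shall also use the larger set $\mathfrak Q_n$ of real rational functions of degree at most $n$ which lie in $L^2(\nu)$. Since $0<s<1$, a rational function lies in $L^2(\nu)$ exactly when it has no pole in $[0,\infty)$ and vanishes at infinity.

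For $J=[1/R,R]$ with $R>1$, and for $J=(0,\infty)$, let

$$m_J(\lambda)=\int_J\frac{d\rho(t)}{\lambda+t},\qquad d\rho(t)=\frac{\sin\pi b}\pi\,t^{-b}dt.$$

Then $m_{(0,\infty)}=m$. The functions $m_{[1/R,R]}$ lie in $L^2(\nu)$ and increase to $m$ as $R\to\infty$. Let $\Omega$ be the complex plane cut along $(-\infty,0]$. The first lemma is due to Gonchar; see [3, (2.3)].

**Lemma 2.1.** *Let $0<\lambda_1<\dots<\lambda_{2n}$ and $W(\lambda)=\prod_l(\lambda-\lambda_l)$. Exactly one $r\in\mathfrak Q_n$ agrees with $m_J$ at all the $\lambda_l$. It has the form $\sum_{j=1}^nc_j/(\lambda+t_j)$ with $c_j>0$ and $t_j>0$. With $q(\lambda)=\prod_j(\lambda+t_j)$, we have*

$$m_J(\lambda)-r(\lambda)=\frac{W(\lambda)}{q(\lambda)^2}\int_J\frac{q(-t)^2}{W(-t)}\,\frac{d\rho(t)}{\lambda+t}\qquad(\lambda\in\Omega).\tag{11}$$

*The only zeros of $m_J-r$ in $\Omega$ are the $\lambda_l$, and they are simple.*

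*Proof.* The positive measure $d\rho(t)/W(-t)$ on $J$ has finite moments up to order $2n-1$. Let $t_j>0$ and $c_j/W(-t_j)>0$ be the nodes and weights of its $n$-point Gauss quadrature formula. The formula is exact for

$$\frac{W(-t)-W(\lambda)q(-t)^2/q(\lambda)^2}{\lambda+t},$$

which is a polynomial in $t$ of degree at most $2n-1$. This gives (11). The integral in (11) is positive for $\lambda>0$ and nonreal for nonreal $\lambda$, which proves the assertion on the zeros. Uniqueness holds because the difference of two members of $\mathfrak Q_n$ has a numerator of degree at most $2n-1$. □

**Lemma 2.2.** *Suppose that $m_J\in L^2(\nu)$. Then the infimum of $\|m_J-r\|_\nu$ over $\mathfrak R_n$ is attained by one of the interpolants of Lemma 2.1.*

*Proof.* The interpolants lie in $\mathfrak R_n\subset\mathfrak Q_n$, so it suffices to minimize over $\mathfrak Q_n$. Take a minimizing sequence $u_k/q_k$, where the polynomials have degree at most $n$ and the coefficient vector of $q_k$ has length one. The $u_k$ are bounded in $L^2[1,2]$. Along a subsequence we therefore have $u_k\to u$ and $q_k\to q\ne0$. By Fatou's lemma, $r=u/q$ lies in $\mathfrak Q_n$ and is a minimizer. By Lemma 2.1, $m_J\notin\mathfrak Q_n$, so $m_J\ne r$.

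Suppose that $r$ had degree less than $n$. Then $r+c/(\lambda+t)\in\mathfrak Q_n$ for all real $c$ and all $t>0$, and hence $\int(m_J-r)(\lambda+t)^{-1}d\nu=0$ for all $t>0$. Uniqueness of the Stieltjes transform would give $m_J=r$. Thus $u$ and $q$ are coprime, and $\deg u<\deg q=n$.

Now perturb $u$ and $q$ by small multiples of polynomials $u_1,q_1$ of degree less than $n$. We find that $m_J-r$ is orthogonal to $(u_1q-uq_1)/q^2$. By coprimality, the numerators run through all polynomials of degree at most $2n-1$. Hence $m_J-r$ changes sign at least $2n$ times in $(0,\infty)$, and $r$ is an interpolant. □

**Proposition 2.3.** *We have $M_n\le nM_1$.*

*Proof.* Let $J=[1/R,R]$, and let $r^*$ be the minimizer of Lemma 2.2. Since

$$\min_{c\in R}\|m_J-cr\|_\nu^2=\|m_J\|_\nu^2-\frac{\langle r,m_J\rangle_\nu^2}{\|r\|_\nu^2},\tag{12}$$

the function $r^*$ maximizes the last quotient over $\mathfrak R_n\setminus\{0\}$. It is a sum of $n$ positive functions $r_j\in\mathfrak R_1$, so $\|r^*\|_\nu^2\ge\sum_j\|r_j\|_\nu^2$. For $0\ne r\in\mathfrak R_n$ we obtain

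$$\frac{\langle r,m_J\rangle_\nu^2}{\|r\|_\nu^2}\le\frac{\langle r^*,m\rangle_\nu^2}{\|r^*\|_\nu^2}\le M_1\frac{(\sum_j\|r_j\|_\nu)^2}{\sum_j\|r_j\|_\nu^2}\le nM_1.$$

Let $R\to\infty$ and use dominated convergence. □

Two more lemmas are needed to find the behaviour of $M_n$ for $p<1$. We write $\lambda_l=e^{y_l}$ and put

$$B(\lambda)=\prod_{l=1}^{2n}\frac{\sqrt\lambda-\sqrt{\lambda_l}}{\sqrt\lambda+\sqrt{\lambda_l}},\qquad G(y)=\log\coth\frac{|y|}4=2\sum_{k\ \mathrm{odd}}\frac{e^{-k|y|/2}}k.$$

Then $|B(e^y)|=\exp(-\sum_lG(y-y_l))$. The function $G$ is positive, it is convex on each half line, and $\int_RG=\pi^2$. The upper bound in the next lemma is contained in [3, Theorem 2.1].

**Lemma 2.4.** *Let $r$ be the interpolant of $m$ at $\lambda_1,\dots,\lambda_{2n}$. For $\lambda>0$ we have*

$$|1-r(\lambda)/m(\lambda)|\ge\sin(\pi b)\,|B(\lambda)|.$$

*If $y_{l+1}-y_l\le1$ for all $l$, then also $|1-r(\lambda)/m(\lambda)|\le8|B(\lambda)|$.*

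*Proof.* Put $Z(\lambda)=\lambda^br(\lambda)$. By Lemma 2.1, $B/(1-Z)$ is holomorphic in $\Omega$. At every boundary point of $\Omega$, including $0$ and $\infty$, we have $|B|\to1$. At $0$ and $\infty$ we have $Z\to0$. At a point of the negative axis, every cluster value of $Z$ is infinite or lies on one of the lines $e^{\pm i\pi b}R$, whose distance from $1$ is $\sin\pi b$. The maximum principle gives the lower bound.

If $\operatorname{Im}\lambda>0$, then $-\arg\lambda<\arg r(\lambda)<0$, because the $c_j$ and $t_j$ are positive. It follows that $Z$ maps $\Omega$ into $\Omega$. Hence $\chi=(1-\sqrt Z)/(1+\sqrt Z)$ is holomorphic, is bounded by one, and vanishes at the $\lambda_l$. Therefore $|\chi|\le|B|$. Moreover

$$1-Z=\frac{4\chi}{(1+\chi)^2}.$$

For $\lambda>0$ outside $[\lambda_1,\lambda_{2n}]$, formula (11) gives $0<Z<1$, so $\chi>0$ and $|1-Z|\le4|B|$. Inside this interval the spacing assumption gives $|B|\le\tanh\frac14<\frac14$, so $|1-Z|\le8|B|$. □

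For $p<1$ we put

$$V(y)=\max\{py,(p-1)y\},\qquad L=2\pi\sqrt{2np(1-p)},\qquad I=\int_R|B(e^y)|^2e^{-V(y)}dy.$$

The second half of the following lemma is a version of a lemma of Ganelius [9].

**Lemma 2.5.** *Let $p<1$. There are positive constants $c$ and $C$, depending only on $p$, such that $I\ge c\sqrt n\,e^{-L}$ for every choice of $y_1<\dots<y_{2n}$. For all large $n$, some choice with $y_{l+1}-y_l\le1$ satisfies $I\le C\sqrt n\,e^{-L}$.*

*Proof.* The interval $\Delta=\{V\le L\}$ has length $|\Delta|=L/(p(1-p))\asymp\sqrt n$, and $L|\Delta|=8\pi^2n$. The mean of $V$ over $\Delta$ is $L/2$. The mean of $2\sum_lG(y-y_l)$ over $\Delta$ is at most $4\pi^2n/|\Delta|=L/2$. Jensen's inequality gives $I\ge|\Delta|e^{-L}$.

For the upper bound let $\delta=\max\{L-V,0\}/(2\pi^2)$. This function is $1$-Lipschitz and has integral $2n$. For each integer $k$, let $N_k$ be the integer part of the minimum of $\delta$ on $[k,k+1]$, and let $\tilde\delta=N_k$ on $[k,k+1)$. Then $\delta-2\le\tilde\delta\le\delta$ and $\sum_kN_k<2n$.

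For large $n$, the intervals $[k,k+1]$ with $N_k\ge1$ make up one nonempty interval. Divide each of them into $N_k$ equal cells. There are at most $2n$ endpoints of cells. We take them as the $y_l$, adding further points of the same interval if there are fewer than $2n$.

Fix a point $y$ different from all $y_l$. The integral $\int G(y-x)\tilde\delta(x)dx$ is the sum, over the cells, of the means of $G(y-\cdot)$. If a cell does not contain $y$, convexity bounds its mean by the average of the two endpoint values. At most one cell contains $y$; let $\ell\le1$ be its length. Since $G(x)=\log(1/|x|)+O(1)$ for $|x|\le1$, its mean is at most $\log(1/\ell)+O(1)$, and both endpoint values are at least $\log(1/\ell)-O(1)$. Consequently, with absolute constants,

$$\sum_lG(y-y_l)\ge\int G(y-x)\tilde\delta(x)\,dx-O(1)\ge\pi^2\delta(y)-O(1).$$

The last step uses $\tilde\delta(x)\ge\delta(y)-2-|x-y|$ and $\int|x|G(x)dx<\infty$. The integrand of $I$ is therefore at most a constant times $e^{-\max\{L,V\}}$. The integral of this function is $(|\Delta|+\frac1p+\frac1{1-p})e^{-L}$. □

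**Proposition 2.6.** *If $p<1$, then*

$$\frac{\sin\pi s}{\sin\pi p}-M_n\asymp\sqrt n\,\exp\bigl(-2\pi\sqrt{2np(1-p)}\bigr).$$

*Proof.* By (12), the left side is $\inf_{r\in\mathfrak R_n}\|m-r\|_\nu^2$. By Lemma 2.2, only interpolants need be considered. We have

$$\|m-r\|_\nu^2=\frac{\sin\pi s}\pi\int_R\Bigl(1-\frac{r(e^y)}{m(e^y)}\Bigr)^2\frac{e^{(1-p)y}}{1+e^y}\,dy,$$

and the last factor lies between $\frac12e^{-V(y)}$ and $e^{-V(y)}$. Lemmas 2.4 and 2.5 give the lower bound for all $n$ and the upper bound for large $n$. The finitely many remaining $n$ are absorbed in the constant. □

## §3. Two Parameter Class of Divergences and Harmonic Measure

In this section $\gamma>0$, $0\le\beta\le\gamma$ and $s=\beta/\gamma$.

**Definition 3.1.** Let $\omega_{\beta,\gamma}$ be the harmonic measure of the strip $0<\operatorname{Re}w<\gamma$ at the point $\beta$. For $\beta\in\{0,\gamma\}$ it is the unit mass at $\beta$. For $0<\beta<\gamma$ it has the density

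$$\frac{\sin\pi s}{2\gamma\,\bigl(\cosh(\pi y/\gamma)\mp\cos\pi s\bigr)},\qquad y=\operatorname{Im}w,\tag{13}$$

with the upper sign on $\operatorname{Re}w=0$ and the lower sign on $\operatorname{Re}w=\gamma$. We write $\|f\|_{\beta,\gamma}^2=\int|f|^2d\omega_{\beta,\gamma}$ for scalar or vector valued $f$, and $\langle\,,\rangle_{\beta,\gamma}$ for the inner product.

**Definition 3.2.** Let $\mathfrak E_n$ be the set of functions $f(w)=c_0+\sum_{j=1}^nc_je^{x_jw}$ with real $c_j$ and real $x_j$.

If $u$ is bounded and continuous on the closed strip and harmonic inside, then $\int u\,d\omega_{\beta,\gamma}=u(\beta)$. We apply this to $e^{i\xi\operatorname{Im}w}\sinh(\xi\operatorname{Re}w)$ and to its mirror image, and obtain for real $\xi$

$$\int_{\operatorname{Re}w=\gamma}e^{i\xi\operatorname{Im}w}d\omega_{\beta,\gamma}=\frac{\sinh\beta\xi}{\sinh\gamma\xi},\qquad\int_{\operatorname{Re}w=0}e^{i\xi\operatorname{Im}w}d\omega_{\beta,\gamma}=\frac{\sinh(\gamma-\beta)\xi}{\sinh\gamma\xi}.\tag{14}$$

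Here and below, quotients are extended by continuity. In particular, for real $x$ and $y$,

$$\langle e^{xw},e^{yw}\rangle_{\beta,\gamma}=\frac{e^{\gamma(x+y)}\sinh(\beta(x-y))+\sinh((\gamma-\beta)(x-y))}{\sinh(\gamma(x-y))}.\tag{15}$$

Let $P_1,P_2\in\mathfrak N_n$. Choose orthonormal bases with $\Sigma_1u_j=e^{2x_j}u_j$ and $\Sigma_2v_k=e^{2y_k}v_k$. Put $U_{kj}=v_k^Tu_j$ and

$$C_\gamma=\sum_{j,k}U_{kj}^2\,\varphi_\gamma(2x_j-2y_k),\qquad\varphi_\gamma(x)=\frac{e^{\gamma x}-1}\gamma-x.$$

We have $\varphi_\gamma\ge0$ and $\partial_\gamma\varphi_\gamma(x)=\int_0^xte^{\gamma t}dt\ge0$. Thus $C_\gamma$ is nonnegative and nondecreasing in $\gamma$.

With $z_j=\Sigma_j^{-1/2}\mu_j$ and $E(w)=\Sigma_2^{-w/2}\Sigma_1^{w/2}z_1$, the function (8) is $F=E-z_2$. Its components

$$v_k^TF(w)=\sum_{j=1}^nU_{kj}\,(u_j^Tz_1)\,e^{(x_j-y_k)w}-v_k^Tz_2\tag{16}$$

belong to $\mathfrak E_n$.

**Proposition 3.1.** *For all $P_1,P_2\in\mathfrak N_n$ we have*

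$$2D_{\beta,\gamma}(P_1,P_2)=\|F\|_{\beta,\gamma}^2+C_\gamma.\tag{17}$$

*Proof.* A linear change of chart does not affect (3). We may therefore use $\theta=\Sigma^{-\beta/2}z$ and $X=\Sigma^{-\gamma}$, where $z=\Sigma^{-1/2}\mu$. Up to a constant,

$$2\psi=h(\theta,X)-\frac1\gamma\log\det X,\qquad h(\theta,X)=\theta^TX^{-s}\theta=|z|^2.$$

The Bregman divergence of the second term is $\gamma^{-1}\{Tr(X_1^{-1}X_2)-n-\log\det(X_1^{-1}X_2)\}$. This equals $C_\gamma$, since the matrix $(U_{kj}^2)$ is doubly stochastic.

The function $h$ is homogeneous of degree $2-s$. By Euler's identity, its Bregman divergence is

$$|z_2|^2-2z_2^TE(\beta)+(1-s)|z_1|^2-\theta_1^T\,d(X^{-s})_{X_1}(X_2)\,\theta_1.\tag{18}$$

In the basis $(u_j)$, the differential $d(X^{-s})_{X_1}$ multiplies the $(j,l)$ entry by the divided difference of $t^{-s}$ at $e^{-2\gamma x_j}$ and $e^{-2\gamma x_l}$. Writing $\zeta_j=u_j^Tz_1$, we see that the last term of (18), including its sign, is

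$$\sum_{j,l}\zeta_j\zeta_l\,(u_j^T\Sigma_2^{-\gamma}u_l)\,e^{\gamma(x_j+x_l)}\,\frac{\sinh(\beta(x_j-x_l))}{\sinh(\gamma(x_j-x_l))}.$$

By (14), this is the integral of $|E|^2$ over the line $\operatorname{Re}w=\gamma$. The line $\operatorname{Re}w=0$ has mass $1-s$, and on it $|E|=|z_1|$, because imaginary powers are unitary. So the last two terms of (18) add up to $\|E\|_{\beta,\gamma}^2$. Since $E(\beta)=\int E\,d\omega_{\beta,\gamma}$, the expression (18) equals $\|E-z_2\|_{\beta,\gamma}^2$. □

Note that (17) proves $D_{\beta,\gamma}\ge0$ without Lieb's theorem. The next construction shows that every member of $\mathfrak E_n$ can be made to appear as the only nonzero component of $F$, in the limit.

**Lemma 3.2.** *Let $f=c_0+\sum_{j=1}^nc_je^{x_jw}\in\mathfrak E_n$. There are $P_1^\varepsilon,P_2^\varepsilon\in\mathfrak N_n$, independent of $(\beta,\gamma)$, such that for every $(\beta,\gamma)$*

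$$\|F\|_{\beta,\gamma}\to\|f\|_{\beta,\gamma}\quad\text{and}\quad C_\gamma\to\varphi_\gamma(2x_1)\qquad(\varepsilon\to0).$$

*Proof.* Let $(e_j)$ be the standard basis. Put $v=e_2+\dots+e_n$ and $U=\exp\{\varepsilon(e_1v^T-ve_1^T)\}$, an orthogonal matrix. Define the two distributions by

$$\begin{aligned}
\Sigma_1&=\operatorname{diag}(e^{2x_1},e^{2x_2},\dots,e^{2x_n}),& z_1&=\Bigl(c_1,\frac{c_2}\varepsilon,\dots,\frac{c_n}\varepsilon\Bigr)^T,\\
\Sigma_2&=U^T\operatorname{diag}(1,e^{2x_2},\dots,e^{2x_n})\,U,& Uz_2&=\Bigl(-c_0,\frac{U_{22}c_2}\varepsilon,\dots,\frac{U_{nn}c_n}\varepsilon\Bigr)^T.
\end{aligned}$$

For distinct $j,k\ge2$ we have $U_{11}=1+O(\varepsilon^2)$, $U_{1j}=\varepsilon+O(\varepsilon^2)$, $U_{k1}=O(\varepsilon)$ and $U_{kj}=O(\varepsilon^2)$. By (16), the first component of $UF$ is $f+O(\varepsilon)$. In the $k$-th component, $k\ge2$, the term with $j=k$ is constant and is cancelled by $z_2$, and what remains is $O(\varepsilon)$. These estimates are uniform on vertical strips. The limit of $C_\gamma$ follows because $U$ tends to the identity. □

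**Proposition 3.3.** *Let $(\beta,\gamma)$ and $(\beta',\gamma')$ be two parameter pairs, and let $K$ be a finite constant. Consider the statements*

*(a) $D_{\beta',\gamma'}\le K\,D_{\beta,\gamma}$ on $\mathfrak N_n\times\mathfrak N_n$;*

*(b) $\|f\|_{\beta',\gamma'}^2\le K\|f\|_{\beta,\gamma}^2$ for all $f\in\mathfrak E_n$.*

*Then (a) implies (b). If $\gamma'\le\gamma$, the two are equivalent. If $\gamma'>\gamma$, then (a) is false.*

*Proof.* Assume (a). Applying Lemma 3.2 to $Rf$ and using (17), we get

$$R^2\|f\|_{\beta',\gamma'}^2\le K\{R^2\|f\|_{\beta,\gamma}^2+\varphi_\gamma(2x_1)\}.$$

Letting $R\to\infty$ gives (b).

Assume (b) and $\gamma'\le\gamma$. The choice $f=1$ shows that $K\ge1$, so $C_{\gamma'}\le KC_\gamma$. Applying (b) to each component (16) gives (a).

Finally, if $\gamma'>\gamma$, then $\varphi_{\gamma'}(x)/\varphi_\gamma(x)\to\infty$ as $x\to\infty$. So (a) fails already for zero means and scalar covariance matrices. □

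## §4. Comparison with the Kullback-Leibler Information

We now take $(\beta',\gamma')=(1,1)$, for which $\|f\|_{1,1}=|f(1)|$. The following lemma connects the resulting problem with Section 2.

**Lemma 4.1.** *Let $\gamma\ge1$ and $0<\beta<\gamma$, and use (9) and (10) with $s=\beta/\gamma$ and $p=1/\gamma$. Then*

$$\kappa_n-1=\sup\Bigl\{\frac{f(1)^2}{\|f\|_{\beta,\gamma}^2}:\ 0\ne f\in\mathfrak E_n,\ f(\beta)=0\Bigr\}=\frac{\sin^2\pi a}{\sin^2\pi s}\,M_n.\tag{19}$$

*Proof.* By Proposition 3.3, $\kappa_n$ is the supremum of $f(1)^2/\|f\|_{\beta,\gamma}^2$ over $\mathfrak E_n\setminus\{0\}$. Write $f=c+f_0$ with $f_0(\beta)=0$. Then $\|f\|_{\beta,\gamma}^2=c^2+\|f_0\|_{\beta,\gamma}^2$, and optimizing over $c$ gives the first equality.

The members of $\mathfrak E_n$ vanishing at $\beta$ are the real linear combinations of $n$ of the functions

$$k_t(w)=\frac{t^{(\beta-w)/(2\gamma)}-1}{t-1},\qquad t>0,\ t\ne1.$$

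We use the classical formula

$$\ell_\alpha(t)\equiv\frac{t^\alpha-1}{t-1}=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{\lambda^\alpha\,d\lambda}{(1+\lambda)(\lambda+t)}\qquad(|\alpha|<1).\tag{20}$$

Putting $t=e^{-2\gamma x}$ and $u=e^{-2\gamma y}$ in (15), we find

$$(t-1)(u-1)\langle k_t,k_u\rangle_{\beta,\gamma}=\frac{t^s-u^s+tu^s-ut^s}{t-u}-1=\frac{(u^s-1)(t-1)-(t^s-1)(u-1)}{t-u}.$$

By (20), it follows that

$$\langle k_t,k_u\rangle_{\beta,\gamma}=\frac{\ell_s(u)-\ell_s(t)}{t-u}=\int\frac{d\nu}{(\lambda+t)(\lambda+u)},\qquad k_t(1)=\ell_a(t)=\frac{\sin\pi a}{\sin\pi s}\int\frac{m\,d\nu}{\lambda+t}.$$

Thus, for $f=\sum c_jk_{t_j}$ and $r=\sum c_j/(\lambda+t_j)$, we have

$$\|f\|_{\beta,\gamma}=\|r\|_\nu,\qquad f(1)=\frac{\sin\pi a}{\sin\pi s}\langle r,m\rangle_\nu.$$

By continuity, excluding $t_j=1$ does not change the supremum (10). This proves the second equality. □

We can now prove the first of the two main theorems.

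**Theorem 4.2.** *Let $\gamma>0$, $0\le\beta\le\gamma$ and $(\beta,\gamma)\ne(1,1)$. Let $\kappa_n$ be the least constant in (4).*

*(i) If $\gamma>1$ and $0<\beta<\gamma$, then $\kappa_n$ is nondecreasing and tends to the number $\kappa_\infty$ of (5). For $\beta=1$ we have $\kappa_n=1$ for all $n$. For $\beta\ne1$,*

$$\kappa_\infty-\kappa_n\asymp\sqrt n\,\exp\Bigl(-\frac{2\pi}\gamma\sqrt{2(\gamma-1)n}\Bigr).$$

*(ii) If $\gamma=1$ and $0<\beta<1$, then $\kappa_n=1+n/\beta$ for all $n\ge1$.*

*(iii) If $\gamma<1$ or $\beta\in\{0,\gamma\}$, then $\kappa_n=\infty$ for all $n\ge1$.*

*Proof.* (i) The sequence $M_n$ is nondecreasing. Since $s=b+a$ and $p=b-a$, we have $\sin\pi s\,\sin\pi p=\sin^2\pi b-\sin^2\pi a$. Hence

$$\kappa_\infty=1+\frac{\sin^2\pi a}{\sin\pi s\,\sin\pi p},\qquad\kappa_\infty-\kappa_n=\frac{\sin^2\pi a}{\sin^2\pi s}\Bigl(\frac{\sin\pi s}{\sin\pi p}-M_n\Bigr),\tag{21}$$

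where the second formula uses (19). The factor $\sin\pi a$ vanishes exactly when $\beta=1$. The assertions follow from Proposition 2.6.

(ii) By (19) and (15),

$$\kappa_1-1=\sup_{x\ne0}\frac{(e^x-e^{\beta x})^2}{\beta e^{2x}+1-\beta-e^{2\beta x}}.$$

This quotient is at most $1/\beta$ if and only if

$$e^{2\beta x}\le\frac{2\beta}{1+\beta}\,e^{(1+\beta)x}+\frac{1-\beta}{1+\beta},$$

which holds by convexity of the exponential function. Proposition 2.3 and (19) now give $\kappa_n-1\le n(\kappa_1-1)\le n/\beta$.

For the reverse inequality, take

$$f(w)=1+\frac1\beta\sum_{j=1}^ne^{jR(w-1)}.$$

By (15), the Gram matrix of $1,e^{R(w-1)},\dots,e^{nR(w-1)}$ tends to $\operatorname{diag}(1,\beta,\dots,\beta)$ as $R\to\infty$. So $\|f\|_{\beta,1}^2\to1+n/\beta$, while $f(1)=1+n/\beta$. Proposition 3.3 gives $\kappa_n\ge1+n/\beta$.

(iii) It suffices to show that no inequality $f(1)^2\le K\|f\|_{\beta,\gamma}^2$ holds on $\mathfrak E_1$. If $\gamma<1$, take $f=e^{xw}$ with $x\to+\infty$; then $\|f\|_{\beta,\gamma}\le e^{\gamma x}$ and $f(1)=e^x$. If $\beta\in\{0,\gamma\}$, then $\beta\ne1$, and $f=e^w-e^\beta$ has $\|f\|_{\beta,\gamma}=0$ and $f(1)\ne0$. □

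The failures in (ii) and (iii) persist for a bounded statistical distance, and also infinitesimally. Let $g_{\beta,\gamma}$ be the Hessian metric of $\psi$ in the chart (2), so that $g_{1,1}$ is the Fisher metric.

**Corollary 4.3.** *Consider the three cases of Theorem 4.2.*

*(a) In case (i), $D_{\beta,\gamma}\ge2\,TV^2/\kappa_\infty$ in every dimension.*

*(b) In case (ii), $D_{\beta,1}\ge2\beta\,TV^2/(n+\beta)$ on $\mathfrak N_n$. There is a sequence of pairs, of growing dimension, with $D_{\beta,1}\to0$ and $TV\to1$.*

*(c) In case (iii), there is a sequence of pairs with $D_{\beta,\gamma}\to0$ and $TV\to1$ in each fixed dimension $n\ge2$.*

*(d) In all three cases, for $n\ge2$, the least $K$ with $g_{1,1}\le Kg_{\beta,\gamma}$ on $\mathfrak N_n$ satisfies $\kappa_{n-1}\le K\le\kappa_n$.*

*Proof.* The inequalities in (a) and (b) follow from Pinsker's inequality $2\,TV^2\le KL$.

Given $f\in\mathfrak E_{n-1}$, apply Lemma 3.2 with $x_1=c_1=0$. Then $2D_{\beta,\gamma}\to\|f\|_{\beta,\gamma}^2$, $|F(1)|\to|f(1)|$ and $C_1\to0$. Now $C_1$ is twice the Kullback-Leibler information of $N(\mu_1,\Sigma_1)$ and $N(\mu_1,\Sigma_2)$, and $F(1)=\Sigma_2^{-1/2}(\mu_1-\mu_2)$. Hence

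$$TV(P_1^\varepsilon,P_2^\varepsilon)\to TV\bigl(N(f(1),1),N(0,1)\bigr).$$

After rescaling, the functions in the proof of Theorem 4.2 give sequences with $\|f\|_{\beta,\gamma}\to0$ and $|f(1)|\to\infty$. They lie in $\bigcup_n\mathfrak E_n$ in case (ii), and in $\mathfrak E_1$ in case (iii). This proves (b) and (c).

For (d), letting $P_2\to P_1$ in (4) gives $K\le\kappa_n$. Next, multiply both means by $\varepsilon$ in the construction just used. Then $P_1$ does not depend on $\varepsilon$, and $P_2^\varepsilon$ is a smooth curve starting at $P_1$. By (17), the squared $g_{\beta,\gamma}$-length of its initial velocity is

$$\lim_{\varepsilon\to0}\frac{2D_{\beta,\gamma}}{\varepsilon^2}=\|f\|_{\beta,\gamma}^2+\sum_{j\ge2}\{\varphi_\gamma(2x_j)+\varphi_\gamma(-2x_j)\}.$$

Replace $f$ by $Rf$ and let $R\to\infty$. If $K$ is finite, we get $f(1)^2\le K\|f\|_{\beta,\gamma}^2$ on $\mathfrak E_{n-1}$. This is impossible in case (iii), and it gives $K\ge\kappa_{n-1}$ in the other two cases. □

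**Remark 4.1.** In [17] the point $(0,\frac12)$ is associated with the Riemannian geometry of Skovgaard [13]. This association cannot be read as an equality of metrics. The point falls under case (iii), so for $n\ge2$ no multiple of $g_{0,1/2}$ dominates the Fisher metric.

Theorem 4.2 also has a form which involves matrices only. For $0<s<1$ and $X_1,X_2\in\mathfrak S_n^+$, put

$$\Delta_s(X_1,X_2)=X_1^s+d(X^s)_{X_1}(X_2-X_1)-X_2^s.$$

The operator concavity of $X^s$ says that this matrix is positive semidefinite.

**Corollary 4.4.** *Let $0<s<1$, $0<p\le1$, $p\ne s$ and $a=(s-p)/2$. The least constant $c$ such that*

$$(X_2^a-X_1^a)\,X_2^p\,(X_2^a-X_1^a)\le c\,\Delta_s(X_1,X_2)\qquad(X_1,X_2\in\mathfrak S_n^+)\tag{22}$$

*is $\kappa_n(s/p,1/p)-1$. For $p=1$ it equals $n/s$. For $p<1$ its supremum over $n$ is $\sin^2\pi a/(\sin\pi s\,\sin\pi p)$.*

*Proof.* Let $\beta=s/p$ and $\gamma=1/p$. For $\xi\in R^n$, put $\Sigma_j=X_j^{-p}$ and $z_j=X_j^{s/2}\xi$, and let $F_0$ be the corresponding function (8). Then

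$$F_0(\beta)=0,\qquad F_0(1)=X_2^{p/2}(X_1^a-X_2^a)\xi.$$

By the proof of Proposition 3.1, $\|F_0\|_{\beta,\gamma}^2$ is the Bregman divergence of $h$ at the points $(X_j^s\xi,X_j)$. Since $d(X^{-s})=-X^{-s}d(X^s)X^{-s}$, this is $\xi^T\Delta_s\xi$. Thus (22) says that $|F_0(1)|^2\le c\|F_0\|_{\beta,\gamma}^2$ for all $\xi$. Applying (19) to the components of $F_0$, we see that $c=\kappa_n-1$ works.

Conversely, suppose that (22) holds. An arbitrary function (8) has the form $F=F(\beta)+F_0$ with $F_0$ as above, and the two terms are orthogonal. The Cauchy-Schwarz inequality gives $|F(1)|^2\le(1+c)\|F\|_{\beta,\gamma}^2$. Since $C_1\le C_\gamma$, formula (17) gives $\kappa_n\le1+c$. The stated values follow from Theorem 4.2 and (21). □

The second main theorem compares two arbitrary members of the class.

**Theorem 4.5.** *Let $(\beta,\gamma)\ne(\beta',\gamma')$ be two parameter pairs. Let $K_n$ be the least constant with $D_{\beta',\gamma'}\le K_nD_{\beta,\gamma}$ on $\mathfrak N_n\times\mathfrak N_n$.*

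*(i) Suppose that $\gamma'\le\gamma$ and that $\beta$ and $\beta'$ both lie in $(0,\gamma)$. Let $\tau\ge1$ be the larger of $\tan\frac{\pi\beta}{2\gamma}\big/\tan\frac{\pi\beta'}{2\gamma}$ and its reciprocal. Then*

$$\frac{(1+\tau)^2}{4\tau}\le\sup_nK_n\le\tau.$$

*Equality holds on the left if $\gamma'=\beta'$, and on the right if $\gamma'=\gamma$.*

*(ii) Suppose that $\gamma'\le\gamma$ and $0<\beta<\gamma$. If $\beta'=\gamma$, then $K_n=1+n\gamma/\beta$. If $\beta'=0$, then $K_n=1+n\gamma/(\gamma-\beta)$.*

*(iii) If $\gamma'\le\gamma$ and $\beta=\beta'=0$, then $K_n=1$.*

*(iv) In all other cases $K_n=\infty$ for every $n$.*

*Proof.* By Proposition 3.3, we may assume that $\gamma'\le\gamma$ and compare the two norms on $\mathfrak E_n$. This set is invariant under dilations of $w$ and under the reflection $w\mapsto\gamma-w$. In particular, for $0<\beta<\gamma$ and $0<\beta'\le\gamma$,

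$$\sup_{0\ne f\in\mathfrak E_n}\frac{f(\beta')^2}{\|f\|_{\beta,\gamma}^2}=\kappa_n\Bigl(\frac\beta{\beta'},\frac\gamma{\beta'}\Bigr).\tag{23}$$

(i) The function $|f|^2$ is bounded and subharmonic on vertical strips, so it is majorized by its Poisson integrals. Hence

$$f(\beta')^2\le\|f\|_{\beta',\gamma'}^2\le\|f\|_{\beta',\gamma}^2,$$

and the first inequality is an equality if $\gamma'=\beta'$. By Theorem 4.2 (i), the quantity (23) increases to

$$\frac{\sin^2\frac{\pi(\beta+\beta')}{2\gamma}}{\sin\frac{\pi\beta}\gamma\,\sin\frac{\pi\beta'}\gamma}=\frac{(1+\tau)^2}{4\tau}.$$

This proves the lower bound and its equality case.

By (13), the density $d\omega_{\beta',\gamma}/d\omega_{\beta,\gamma}$ is a monotone function of $\pm1/\cosh(\pi y/\gamma)$. Its extreme values are $\tau$ and $1/\tau$, taken at the points $0$ and $\gamma$ in some order. This proves the upper bound.

For the equality case $\gamma'=\gamma$, we may assume after a reflection that the value $\tau$ is taken at $0$. On the closed strip, the function

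$$f_\varepsilon(w)=\frac1{w+\varepsilon}=\int_0^\infty e^{-x(w+\varepsilon)}dx$$

is a bounded pointwise limit of real exponential sums. As $\varepsilon\to0$, the quantity $\varepsilon\|f_\varepsilon\|_{\beta,\gamma}^2$ tends to $\pi$ times the density (13) at $w=0$, and likewise for $\beta'$. So the ratio of the squared norms tends to $\tau$.

(ii) For $\beta'=\gamma$, use (23) and Theorem 4.2 (ii). The case $\beta'=0$ follows by reflection.

(iii) Both norms equal $|f(0)|$.

(iv) In the remaining cases $\omega_{\beta,\gamma}$ is the unit mass at $\beta$, and $\omega_{\beta',\gamma'}$ is not. Then $f=e^w-e^\beta$ satisfies $\|f\|_{\beta,\gamma}=0<\|f\|_{\beta',\gamma'}$. □

**Remark 4.2.** By (iv), no member of the class other than $KL$ is bounded above by a multiple of $KL$, so (4) has no converse. For $\beta'<\gamma'<\gamma$, part (i) determines $\sup_nK_n$ within a factor of $4$; we do not know its exact value when $\beta\ne\beta'$.
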